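# A Worst-Case Variance Bound for the Weighted Ensemble Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensemble time averages are consistent for every choice of bins and particle allocation. We ask how large a bad choice can make their variance. For a reversible Markov chain and multinomial, residual or stratified resampling, we prove that the asymptotic variance is at most $4(1+\sqrt2)<10$ times that of a single trajectory. The constant does not depend on the chain, the observable, the bins or the number of particles, and it cannot be lowered below $2$. For systematic resampling there is no such constant: over reversible chains with nonnegative spectrum and spectral gap $\gamma$, the worst ratio is $\frac1{2\pi}\log(1/\gamma)+O(1)$.

*Keywords:* weighted ensemble, interacting particle system, resampling, reversible Markov chain, asymptotic variance, optimal stopping

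*Mathematics Subject Classification:* Primary 65C05; Secondary 65C35, 65C40

## 1. Introduction

Weighted ensemble [11, 16] samples a Markov chain with a population of weighted particles. The user groups the particles into bins and decides how many copies each bin receives. Resampling then takes place inside the bins, so the total weight never changes. In this article we consider its use for computing steady state averages.

Aristoff [2] proved that, for uniformly ergodic chains, weighted ensemble time averages converge whatever the bins and the allocation are, and gave exact formulas for their variance. Later work has concentrated on good choices. Aristoff and Zuckerman [4] used the formulas to tune the method. Webber, Aristoff and Simpson [15] extended the theory to geometrically ergodic chains and found a lower bound on the variance, sharp for large particle numbers. On a finite time horizon, Liu et al. [13] give a large-population criterion for beating direct Monte Carlo.

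Good choices require information that users rarely have, and plausible bins can do worse than direct Monte Carlo [3]. This suggests the opposite question: *how bad can weighted ensemble be?*

The natural yardstick is a single trajectory, which weighted ensemble imitates when nearly all the weight sits on one particle. At any fixed time, Jensen's inequality shows that the ensemble is at least as accurate as that trajectory. This does not extend to time averages, since selection changes the correlations in time. The upper bounds that follow directly from the variance formulas of [2, 15] involve the size of a solution to the Poisson equation. They can exceed the variance of a single trajectory by a factor as large as the relaxation time, which is huge in metastable problems.

Our main contribution is a bound that does not involve the relaxation time. For reversible chains, no bins or allocation can make the asymptotic variance of the algorithm of [2] more than ten times that of one trajectory. We know of no earlier bound of this kind. For a stationary start we need no mixing assumption, so weighted ensemble has variance $O(1/T)$ whenever the chain does.

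A second contribution concerns the resampling rule. Unbiasedness and conservation of weight are enough for the ergodic theorem [2, 15], but not for a constant bound. We determine, up to an additive constant, the worst ratio that these two properties allow. It is logarithmic in the relaxation time, and systematic resampling attains it. The sensitivity of systematic resampling to the order of the particles is known [8, 9], and our example builds on that observation.

Section 2 describes the method, and Section 3 states the results. Section 4 compares weighted ensemble with direct Monte Carlo and gives two examples. The proofs are in Section 5.

## 2. Description of the method

Let $K$ be a Markov kernel on a standard Borel space, with invariant distribution $\mu$. At time $t$ there are $N$ particles $\xi_t^1,\dots,\xi_t^N$, called parents, with positive weights $\omega_t^1,\dots,\omega_t^N$ that sum to one.

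**Algorithm 2.1.** Repeat for $t\ge0$:

1. Divide the parents into nonempty bins. Let $\omega_t(u)$ be the total weight of bin $u$.
2. Choose integers $N_t(u)\ge1$ with sum $N$.
3. Independently in each bin $u$, resample $N_t(u)$ children, so that a parent $\xi_t^i$ in $u$ has $N_t(u)\omega_t^i/\omega_t(u)$ copies on average. Each child gets weight $\omega_t(u)/N_t(u)$.
4. Move the children independently by $K$. With unchanged weights, they are the next parents.

We write
$$\eta_t=\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i},\qquad \nu=\mathbb E\,\eta_0,\qquad \theta_T=\frac1T\sum_{t=0}^{T-1}\eta_t(f).$$

### 2.1. Algorithm details and remarks

There are four standard rules for step 3; see [8].

- *Multinomial* resampling draws the children independently, in proportion to the weights.
- *Residual* resampling gives each parent the integer part of its mean number of copies. It draws the remaining children independently, in proportion to the fractional parts.
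- *Stratified* resampling lays the normalized weights end to end on $[0,1)$, in an order chosen by the user. It copies the parents covering the points $(k+V_k)/N_t(u)$, $0\le k<N_t(u)$, where the $V_k$ are independent and uniform on $[0,1)$.
- *Systematic* resampling does the same with all $V_k$ equal to one uniform variable.

The bins, allocation and order may depend on the whole past and on extra randomness. Let $\mathcal F_t$ contain all information available just before step 3 at time $t$. Every rule is unbiased:
$$\mathbb E[\eta_{t+1}(g)\mid\mathcal F_t]=\eta_t(Kg)\quad\text{for bounded measurable } g.\tag{2.1}$$
In particular, $\mathbb E\,\eta_t=\nu K^t$. The first three rules also have the following property, once the children are numbered by bin and by draw.

**Assumption 2.2.** The weights $\omega_{t+1}^j$ are $\mathcal F_t$-measurable, and $\xi_{t+1}^1,\dots,\xi_{t+1}^N$ are independent given $\mathcal F_t$.

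Two of our examples use a *main bin* and a *spare bin*. All particles start at the same point, drawn from $\mu$. One has weight $1-\epsilon$, and its descendants always form the main bin. The others share weight $\epsilon$, and their descendants form the spare bin. The spare bin takes the children that the main bin does not use, so the main bin can have any size from $1$ to $N-1$.

## 3. Main results

Let $(X_t)$ be a stationary chain with kernel $K$ and marginal $\mu$, and let $\bar f_T=T^{-1}\sum_{t<T}f(X_t)$. We compare
$$\sigma^2_{\rm WE}(f)=\limsup_{T\to\infty}T\operatorname{Var}(\theta_T)\qquad\text{and}\qquad\sigma^2(f)=\lim_{T\to\infty}T\operatorname{Var}(\bar f_T).$$
The second limit exists in $[0,\infty]$ in all cases below. We call $K$ *uniformly ergodic* if $\sup_x\|K^t(x,\cdot)-\mu\|_{TV}\to0$ geometrically.

### 3.1. Universal variance bounds

**Theorem 3.1 (Worst-case variance).** *Let $K$ be reversible with respect to $\mu$, and let Assumption 2.2 hold. Suppose that either*

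*(a) $\nu=\mu$ and $f\in L^2(\mu)$, or*

*(b) $K$ is uniformly ergodic and $f$ is bounded, with an arbitrary initial ensemble.*

*Then, for every $N$ and every choice of bins and allocation,*
$$\sigma^2_{\rm WE}(f)\le4(1+\sqrt2)\,\sigma^2(f).$$

We have not found the best constant. Example 4.1 shows that it is at least $2$. Example 4.2 shows that reversibility cannot be dropped.

With a larger constant, the comparison holds at every finite time.

**Theorem 3.2 (Finite-time bound).** *In case (a) of Theorem 3.1, for all $T\ge1$,*
$$\operatorname{Var}(\theta_T)\le171\operatorname{Var}(\bar f_T)+\frac{48}{T^2}\operatorname{Var}_\mu(f).$$

### 3.2. Systematic resampling

For $\gamma\in(0,1)$, let $\mathcal K_\gamma$ be the class of reversible kernels whose spectrum on the mean-zero functions in $L^2(\mu)$ lies in $[0,1-\gamma]$. The spectrum is always nonnegative when $K$ is a time step of a reversible continuous-time process. Put
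$$L=\operatorname{artanh}(1-\gamma)=\tfrac12\log\frac{2-\gamma}{\gamma}.$$

**Theorem 3.3 (Logarithmic bounds).**

*(i) Let $K\in\mathcal K_\gamma$, $\nu=\mu$ and $f\in L^2(\mu)$. For any adapted sequence of random probability measures $\eta_t$ satisfying (2.1),*
$$\sigma^2_{\rm WE}(f)\le\Big(\frac L\pi+2\Big)\sigma^2(f).$$

*(ii) For every $\gamma$, there are $K\in\mathcal K_\gamma$, a function $f\in L^2(\mu)$ with $\sigma^2(f)>0$, and a weighted ensemble with $\nu=\mu$, two bins and systematic resampling, such that*
$$\sigma^2_{\rm WE}(f)\ge\frac{L-1}{\pi}\,\sigma^2(f).$$

Thus the worst ratio is $\frac1{2\pi}\log(1/\gamma)+O(1)$, and Assumption 2.2 cannot be removed from Theorem 3.1. The example in (ii) orders the particles adversarially. The growth is slow: the factor in (i), which applies to all four rules, is below $7$ whenever $\gamma\ge10^{-12}$.

### 3.3. Steady state flux

Mean passage times are computed from the flux into a sink whose particles are recycled to a source [2, 3]. That chain is generally not reversible, but a much simpler argument covers this particular observable.

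**Proposition 3.4.** *Let $K$ be uniformly ergodic. Suppose that $\mu(B)>0$ and that $K(x,\cdot)$ is the same for all $x\in B$. Let $S$ be the time between consecutive visits to $B$, and assume $\operatorname{Var}S>0$. For any resampling rule and any initial ensemble,*
$$\sigma^2_{\rm WE}(\mathbf 1_B)\le\Big(1+\frac{(\mathbb ES)^2}{\operatorname{Var}S}\Big)\sigma^2(\mathbf 1_B).$$

For nearly exponential passage times, the factor is about $2$.

## 4. Comparison to direct Monte Carlo

Direct Monte Carlo with $N$ independent particles has asymptotic variance $\sigma^2(f)/N$. By Theorem 3.1, weighted ensemble loses at most a factor $10N$ against it. The order $N$ is unavoidable, since a main bin with one particle is a single trajectory.

In case (b), let $h$ solve $h-Kh=f-\mu(f)$, and put $v=\sqrt{Kh^2-(Kh)^2}$. Combining our bound with the lower bound in [15, Theorem 3.1] gives
$$\frac{\mu(v)^2}{N}\le\sigma^2_{\rm WE}(f)\le10\,\mu(v^2).$$
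The possible gain over direct Monte Carlo, $\mu(v^2)/\mu(v)^2$, can grow without limit as an event becomes rarer. At fixed $N$, the possible loss cannot.

### 4.1. Examples

Define the one-step variance
$$Q_t(g)=\mathbb E\big[(\eta_{t+1}(g)-\eta_t(Kg))^2\big]=\mathbb E[\eta_{t+1}(g)^2]-\mathbb E[\eta_t(Kg)^2].$$
This combines the selection and mutation variances of [2]. When $f-\mu(f)=h-Kh$, Lemma 5.1 gives
$$\sigma^2_{\rm WE}(f)=\limsup_{T\to\infty}\frac1T\sum_{t<T}Q_t(h),\qquad\sigma^2(f)=\mu(h^2)-\mu((Kh)^2).\tag{4.1}$$
When there is a main bin, its normalized measure satisfies (2.1) by itself. Let $Q_t^*$ be its one-step variance. The two bins evolve independently given $\mathcal F_t$, so
$$Q_t(h)\ge(1-\epsilon)^2Q_t^*(h).\tag{4.2}$$

**Example 4.1 (Worse than one trajectory).** Take states $(s,e)\in\{\pm1\}\times\{0,1\}$ and $\lambda\in(0,1)$. At each step $e$ switches, and $s$ changes sign with probability $(1-\lambda)/2$. This chain is reversible. Let $h=s\mathbf 1_{e=0}$ and $f=h-Kh$. Then $Kh=\lambda s\mathbf 1_{e=1}$ and $\sigma^2(f)=(1-\lambda^2)/2$.

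Use multinomial resampling with $N=M+1$. Give the main bin $M$ children if it holds a single parent and that parent has $e=0$. Otherwise give it one child. Steps from $e=0$ contribute nothing to $Q_t^*(h)$. At times $t\ge1$ with $e=1$, the average sign $\bar s$ in the main bin has $\mathbb E\bar s^2=\lambda^2+(1-\lambda^2)/M$. Hence
$$Q_t^*(h)=\tfrac12\big(1-\lambda^2\,\mathbb E\bar s^2\big)=\big(1+\lambda^2-\lambda^2/M\big)\,\sigma^2(f).$$
By (4.1) and (4.2), the ratio $\sigma^2_{\rm WE}/\sigma^2$ can exceed any number below $2$.

Periodicity is not essential. If $e$ fails to switch with a small probability, the chain is reversible and uniformly ergodic. The main bin is a finite Markov chain with one closed class at zero failure probability. Its stationary law, and hence the limiting average of $Q_t^*(h)$, is therefore continuous there.

**Example 4.2 (No bound without reversibility).** On $\{\pm1\}^2$, let $K$ send $(a,b)$ to $(b,b')$, where $b'$ is a fresh fair sign. Then $K^2(x,\cdot)=\mu$. Take $h(a,b)=a$, so that $f=h-Kh=a-b$ and $\sigma^2(f)=0$. Use one bin and multinomial resampling, with $N\ge2$. For $t\ge1$ the second coordinates of the parents are independent fair signs, so
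$$\sigma^2_{\rm WE}(f)=Q_t(h)=(N-1)/N^2>0.$$

## 5. Derivations

### 5.1. Notation

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $z_\pm=\max(\pm z,0)$. We set
$$\kappa=1+\sqrt2,\qquad D(g)=\mathbb E[(g(X_1)-g(X_0))^2],\qquad V(h)=\|h\|^2-\|Kh\|^2.$$
If $\nu=\mu$, Jensen's inequality gives $\mathbb E[\eta_t(g)^2]\le\|g\|^2$. Then (2.1) extends to $L^2(\mu)$, and $Q_t^{1/2}$ is a seminorm bounded by $\|\cdot\|$.

### 5.2. Martingale decomposition

If $f-\mu(f)=h-Kh+r$, then
$$T(\theta_T-\mu(f))=\sum_{t<T}\big[\eta_{t+1}(h)-\eta_t(Kh)\big]+\eta_0(h)-\eta_T(h)+\sum_{t<T}\eta_t(r).\tag{5.1}$$
By (2.1), the first sum is a martingale with second moment $\sum_{t<T}Q_t(h)$. The next lemma is standard; compare [2, 15].

**Lemma 5.1.** *Let $f-\mu(f)=h-Kh$, where either $h$ is bounded, or $h\in L^2(\mu)$ and $\nu=\mu$. Then (4.1) holds.*

*Proof.* Take $r=0$ in (5.1). The boundary terms are bounded in $L^2$, which gives the first formula. The second is the special case $\eta_t=\delta_{X_t}$. ∎

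### 5.3. Increments between stopping times

We will bound $\sum_tQ_t(g)$ by the squared increments of $g$ along one trajectory, observed at suitably chosen stopping times. So we first estimate such sums.

For deterministic times, Lemma 5.3 below holds with constant $1$; this is the Markov type inequality for the real line [5]. Quadratic sums along stopping times were studied for Dirichlet processes by Bertoin [6], and our use of time reversal is in the spirit of Lyons and Zheng [14]. We need an explicit constant, and give a direct proof.

Write $\operatorname{med}$ for the median of three numbers, and define
$$\Lambda(z,r)=2\int_0^z\operatorname{med}(0,s,r)\,ds.$$
Note that $\Lambda(z,r)\ge0=\Lambda(0,r)$.

**Lemma 5.2.** *For all real $z,r,\Delta$,*
$$\Lambda(z+\Delta,r)+\Lambda(r-\Delta,z)\le2(z_+r_++z_-r_-)+\Delta^2,$$
*with equality when $\Delta=0$.*

*Proof.* First let $\Delta=0$. If $zr\le0$, both sides vanish. If $0<z\le r$, then $\Lambda(z,r)=z^2$ and $\Lambda(r,z)=2zr-z^2$. The other cases follow by symmetry.

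The derivative of the left side in $\Delta$ is
$$2\operatorname{med}(0,z+\Delta,r)-2\operatorname{med}(0,z,r-\Delta).$$
The median is $1$-Lipschitz for the maximum norm, so this has absolute value at most $2|\Delta|$. Integrating from $0$ finishes the proof. ∎

**Lemma 5.3.** *Let $K$ be reversible and $g$ bounded. For $0\le t\le n$, let $\ell_t$ be a measurable function of $X_0,\dots,X_t$. Suppose that $\ell_0=g(X_0)$, $\ell_n=g(X_n)$, and $\ell_{t+1}\in\{\ell_t,g(X_{t+1})\}$ for $t<n$. Then*
$$\sum_{t<n}\mathbb E[(\ell_{t+1}-\ell_t)^2]\le\kappa nD(g).$$

*Proof.* Put $Z_t=g(X_t)-\ell_t$. Choose $\tau$ uniformly in $\{0,\dots,n-1\}$, independently of the chain, and write
$$(X,Z,X',Z')=(X_\tau,Z_\tau,X_{\tau+1},Z_{\tau+1}),\qquad\Delta=g(X')-g(X).$$
Then $Z'\in\{0,Z+\Delta\}$. Since $Z_0=Z_n=0$ and the chain is stationary, $(X,Z)$ and $(X',Z')$ have the same law. Write this law as $\mu(dx)G(x,dz)$.

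Given all these variables, draw $R$ from $G(X',\cdot)$. By the Markov property, $(X,Z,X',R)$ has law
$$\mu(dx)K(x,dx')\,G(x,dz)\,G(x',dr).$$
By reversibility, this law is unchanged when $(X,Z)$ and $(X',R)$ are exchanged. The exchange turns $\Delta$ into $-\Delta$.

Define
$$\varphi_\pm(x)=\int z_\pm\,G(x,dz),\qquad\psi(x,z)=\int\Lambda(z,r)\,G(x,dr).$$
The equality case of Lemma 5.2 gives $\mathbb E\,\psi(X',Z')=\|\varphi_+\|^2+\|\varphi_-\|^2$. Also $\psi(X',Z')\le\psi(X',Z+\Delta)$, because $\psi\ge0$ and $\psi(x,0)=0$. Hence
$$\|\varphi_+\|^2+\|\varphi_-\|^2\le\mathbb E\,\Lambda(Z+\Delta,R)=\mathbb E\,\Lambda(R-\Delta,Z).$$
Adding the last two expressions and applying Lemma 5.2,
$$2\|\varphi_+\|^2+2\|\varphi_-\|^2\le2\langle\varphi_+,K\varphi_+\rangle+2\langle\varphi_-,K\varphi_-\rangle+D(g).$$
This says that $D(\varphi_+)+D(\varphi_-)\le D(g)$. So $\varphi=\varphi_+-\varphi_-$ satisfies $D(\varphi)\le2D(g)$.

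Finally, $(\ell_{\tau+1}-\ell_\tau)^2=(Z+\Delta)^2-(Z')^2$. Using $\mathbb E Z^2=\mathbb E(Z')^2$, then reversibility, and then the Cauchy–Schwarz inequality,
$$\mathbb E[(\ell_{\tau+1}-\ell_\tau)^2]=D(g)+2\mathbb E[\varphi(X)\Delta]=D(g)-\mathbb E[(\varphi(X')-\varphi(X))\Delta]\le\kappa D(g).\qquad∎$$

### 5.4. From one trajectory to the ensemble

Fix a bounded $g$. Set $W_0=0$ and $U_0(\ell,x)=(g(x)-\ell)^2$. For $k\ge1$, set
$$W_k(x)=\int U_{k-1}(g(x),y)\,K(x,dy),$$
$$U_k(\ell,x)=\max\Big\{\int U_{k-1}(\ell,y)\,K(x,dy),\ \ (g(x)-\ell)^2+W_k(x)\Big\}.\tag{5.2}$$
These are the value functions of a stopping problem. A player holds a number $\ell$, and may at any time replace it by the current value of $g$, earning the square of the change. By induction, $U_k$ is nonnegative, jointly measurable, continuous in $\ell$, and bounded for $\ell$ in bounded sets.

The next proposition shows that no choice of bins can produce more variance than twice this player's earnings. It is the only place where Assumption 2.2 is used. Separating the diagonal from a sum over pairs of particles is a familiar step in sequential Monte Carlo [7]; the point here is the choice of the pair function.

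**Proposition 5.4.** *Under (2.1) and Assumption 2.2, for all $s\ge0$ and $n\ge1$,*
$$\sum_{t=s}^{s+n-1}Q_t(g)\le2\,\nu K^s\big(U_n(0,\cdot)\big).$$

*Proof.* Define
$$\Psi_k(x,y)=\inf_{\ell\in\mathbb R}\big[U_k(\ell,x)+U_k(\ell,y)\big].$$
This function is bounded and nonnegative. It is measurable, since rational $\ell$ suffice. The first entry of the maximum in (5.2) gives
$$(K\otimes K)\Psi_{k-1}\le\Psi_k.\tag{5.3}$$
For all $k\ge0$ we also have $U_k(\ell,x)\ge(g(x)-\ell)^2+W_k(x)$, with equality at $\ell=g(x)$. Therefore
$$\Psi_k(x,x)=2W_k(x),\qquad\Psi_k(x,y)\ge\tfrac12(g(x)-g(y))^2+W_k(x)+W_k(y).$$
It follows that, for every probability measure $p$,
$$(p\otimes p)(\Psi_k)-\int\Psi_k(x,x)\,p(dx)\ge\operatorname{Var}_p(g).\tag{5.4}$$

Let $p_j$ be the law of $\xi_{t+1}^j$ given $\mathcal F_t$. By (2.1), $\sum_j\omega_{t+1}^jp_j=\eta_tK$. Distinct particles are conditionally independent, so
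$$\begin{aligned}\mathbb E[\eta_{t+1}^{\otimes2}(\Psi_{k-1})\mid\mathcal F_t]&=(\eta_tK)^{\otimes2}(\Psi_{k-1})-\sum_j(\omega_{t+1}^j)^2\Big[p_j^{\otimes2}(\Psi_{k-1})-\int\Psi_{k-1}(x,x)\,p_j(dx)\Big]\\&\le\eta_t^{\otimes2}(\Psi_k)-\sum_j(\omega_{t+1}^j)^2\operatorname{Var}_{p_j}(g),\end{aligned}$$
by (5.3) and (5.4). The last sum equals $\operatorname{Var}(\eta_{t+1}(g)\mid\mathcal F_t)$, whose mean is $Q_t(g)$.

Take expectations, put $k=s+n-t$, and sum over $t$. The result is
$$\sum_{t=s}^{s+n-1}Q_t(g)\le\mathbb E\,\eta_s^{\otimes2}(\Psi_n)\le2\,\mathbb E\,\eta_s(U_n(0,\cdot)).\qquad∎$$

**Lemma 5.5.** *If $K$ is reversible, then $\mu(U_n(0,\cdot))^{1/2}\le\|g\|+\sqrt{\kappa nD(g)}$.*

*Proof.* Start with $\ell_{-1}=0$. At time $t<n$, update to $\ell_t=g(X_t)$ if the second entry attains the maximum defining $U_{n-t}(\ell_{t-1},X_t)$. Otherwise keep $\ell_t=\ell_{t-1}$. Always update at time $n$. By backward induction,
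$$\mu(U_n(0,\cdot))=\sum_{t=0}^n\mathbb E[(\ell_t-\ell_{t-1})^2].$$
Replace the value $0$ held before the first update by $g(X_0)$. This changes only the increment at the first update, and changes it by $g(X_0)$. The new sequence has zero increment at time $0$ and satisfies the hypotheses of Lemma 5.3. Minkowski's inequality completes the proof. ∎

Taking $g=h$ would give a bound in terms of $D(h)$. This can be much larger than $V(h)$ when $K$ has spectrum near $-1$. We avoid the loss by alternating between $h$ and $Kh$.

**Proposition 5.6.** *Let $K$ be reversible and let Assumption 2.2 hold. For bounded $h$ and $n\ge1$, there is a bounded function $F_n$ such that, for all $s\ge0$,*
$$\sum_{t=s}^{s+n-1}Q_t(h)\le\nu K^s(F_n),\qquad\mu(F_n)^{1/2}\le2\|h\|+2\sqrt{\kappa nV(h)}.$$

*Proof.* Add a coordinate $e\in\{0,1\}$ that switches at every step. The extended kernel is reversible with respect to $\mu\otimes\mathrm{Unif}\{0,1\}$. Toss one fair coin $e_0$, independent of the ensemble, and attach $e_0+t\bmod2$ to every particle at time $t$. With $e_0$ added to the filtration, (2.1) and Assumption 2.2 still hold.

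Let $g(x,0)=h(x)$ and $g(x,1)=Kh(x)$. In the extended ensemble, the one-step variance of $g$ is
$$\tfrac12Q_t(h)+\tfrac12Q_t(Kh)\ge\tfrac12Q_t(h).$$
Moreover $\|g\|\le\|h\|$, and reversibility gives
$$D(g)=\mathbb E[(h(X_1)-Kh(X_0))^2]=V(h).$$
Apply Proposition 5.4 and Lemma 5.5 on the extended space, and take $F_n(x)=2U_n(0,(x,0))+2U_n(0,(x,1))$. ∎

### 5.5. Proof of the universal bounds

*Proof of Theorem 3.1(b).* The function $h=\sum_{t\ge0}K^t(f-\mu(f))$ is bounded and solves $h-Kh=f-\mu(f)$. Cut time into blocks of length $n$. Since $\nu K^s(F_n)\to\mu(F_n)$ as $s\to\infty$, Lemma 5.1 and Proposition 5.6 give
$$\sigma^2_{\rm WE}(f)\le\frac{\mu(F_n)}n\le\Big(\frac{2\|h\|}{\sqrt n}+2\sqrt{\kappa\,\sigma^2(f)}\Big)^2.$$
Let $n\to\infty$. ∎

*Proof of Theorems 3.1(a) and 3.2.* Assume $\mu(f)=0$, and let $\rho$ be the spectral measure of $f$ on $[-1,1]$. As in [12],
$$T^2\operatorname{Var}(\bar f_T)=\int v_T\,d\rho,\qquad v_T(\lambda)=\sum_{s,t<T}\lambda^{|s-t|},\qquad\sigma^2(f)=\int\frac{1+\lambda}{1-\lambda}\,\rho(d\lambda).$$
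Let $E_T=[-1,1-1/T]$. Let $r$ be the spectral projection of $f$ onto the complement of $E_T$. Let $h$ be obtained from $f$ by the spectral multiplier $\mathbf 1_{E_T}(\lambda)/(1-\lambda)$. Then $f=h-Kh+r$.

Since $\nu=\mu$, Proposition 5.6 gives $(\sum_{t<T}Q_t(h))^{1/2}\le2\|h\|+2\sqrt{\kappa TV(h)}$. This holds first for bounded $h$, and then for all $h\in L^2(\mu)$ by continuity. So (5.1) yields
$$T\sqrt{\operatorname{Var}\theta_T}\le4\|h\|+\sqrt{4\kappa TV(h)}+T\|r\|.\tag{5.5}$$

For Theorem 3.1(a), we may assume $\sigma^2(f)<\infty$, so that $(1-\lambda)^{-1}$ is $\rho$-integrable. By dominated convergence,
$$\frac{\|h\|^2}{T}=\int_{E_T}\frac{\rho(d\lambda)}{T(1-\lambda)^2}\to0,\qquad T\|r\|^2\le\int_{E_T^c}\frac{\rho(d\lambda)}{1-\lambda}\to0.$$
Also $V(h)\le\sigma^2(f)$. Dividing (5.5) by $\sqrt T$ proves the theorem.

For Theorem 3.2, square (5.5) and use $4\kappa<10$:
$$T^2\operatorname{Var}\theta_T\le\int_{E_T}\Big[\frac{48}{(1-\lambda)^2}+30T\,\frac{1+\lambda}{1-\lambda}\Big]\rho(d\lambda)+3T^2\rho(E_T^c).$$
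For $\lambda<0$, we have
$$v_T(\lambda)=T\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^T)}{(1-\lambda)^2}\ge T\frac{1+\lambda}{1-\lambda},$$
so the integrand is at most $48+30v_T(\lambda)$. For $\lambda\ge0$, the integrand is at most $108\,T\min\{T,(1-\lambda)^{-1}\}$, while
$$v_T(\lambda)\ge T\sum_{k<T}\lambda^k\ge(1-e^{-1})\,T\min\{T,(1-\lambda)^{-1}\}.$$
Since $108/(1-e^{-1})<171$, the result follows. ∎

### 5.6. Proof of the logarithmic bounds

The upper bound uses only second moments. Inequality (5.6) below is a discrete-time admissibility condition, of the kind related to Carleson measures in control theory [10].

*Proof of Theorem 3.3(i).* Work in the mean-zero subspace of $L^2(\mu)$, and let $h=(I-K)^{-1}(f-\mu(f))$. Define operators $C_t$ by $\langle g,C_tg'\rangle=\mathbb E[\eta_t(g)\eta_t(g')]$. Then $0\le C_t\le I$, and
$$Q_t(g)=\langle g,(C_{t+1}-KC_tK)g\rangle.$$
Choose times $T$ that realize the limit superior in (4.1) and along which $T^{-1}\sum_{t<T}C_t$ converges in the weak operator topology. Call the limit $C$, and put $Q=C-KCK$. Then
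$$Q\ge0,\qquad\sigma^2_{\rm WE}(f)=\langle h,Qh\rangle,\qquad\sum_{k<n}K^kQK^k=C-K^nCK^n\le I.$$
We may assume $\langle h,Qh\rangle>0$. Put $b=Qh/\langle h,Qh\rangle^{1/2}$. The Cauchy–Schwarz inequality gives $\langle b,g\rangle^2\le\langle g,Qg\rangle$, and so
$$\sum_{k\ge0}\langle b,K^kg\rangle^2\le\|g\|^2\quad\text{for all }g.\tag{5.6}$$

Take $g=(I-K^2)^{-1/2}b$ and $m=\|g\|^2$. Then
$$\sigma^2_{\rm WE}(f)=\langle h,b\rangle^2=\langle(I-K^2)^{1/2}h,g\rangle^2\le m\,\sigma^2(f).$$
It remains to bound $m$. Let $\beta$ be the spectral measure of $g$, written in the variable $s=\operatorname{artanh}\lambda\in[0,L]$. It has mass $m$. We have
$$\frac{\sqrt{(1-\lambda^2)(1-\lambda'^2)}}{1-\lambda\lambda'}=\operatorname{sech}(s-s').\tag{5.7}$$
So (5.6) reads $J(\beta,\beta)\le m$, where
$$J(\alpha,\beta)=\iint\operatorname{sech}(s-s')\,\alpha(ds)\,\beta(ds').$$
The form $J$ is positive semidefinite, because $\operatorname{sech}$ has a positive Fourier transform.

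Let $\alpha$ be Lebesgue measure on $[0,L]$, plus an atom of mass $\pi/2$ at each endpoint. We have $\int_{\mathbb R}\operatorname{sech}=\pi$, and for $s\ge0$,
$$\int_s^\infty\operatorname{sech}=\arcsin(\operatorname{sech}s)\le\tfrac\pi2\operatorname{sech}s.$$
Hence $\int\operatorname{sech}(s-s')\,\alpha(ds')\ge\pi$ on $[0,L]$, which gives $J(\alpha,\beta)\ge\pi m$. Also $J(\alpha,\alpha)\le\pi L+2\pi^2$. By the Cauchy–Schwarz inequality for $J$,
$$\pi^2m^2\le(\pi L+2\pi^2)\,m,$$
that is, $m\le L/\pi+2$. ∎

For the lower bound, we make systematic resampling imitate a Kalman filter.

*Proof of Theorem 3.3(ii).*

**Step 1: the chain.** Fix $d\ge1$ and put $s_j=jL/d$ for $1\le j\le d$. Let $A=\operatorname{diag}(\tanh s_j)$, and on $\mathbb R^d$ let
$$K(x,\cdot)=\mathcal N(Ax,\,I-A^2).$$
This kernel is reversible with respect to $\mu=\mathcal N(0,I)$. The Hermite polynomials diagonalize it, with eigenvalues that are products of powers of the $\tanh s_j$. So $K\in\mathcal K_\gamma$.

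Put $c=L/(L+\pi d)$, and let $b\in\mathbb R^d$ have entries $\sqrt c\operatorname{sech}s_j$. Take
$$y=(I-A^2)^{-1}Ab,\qquad h(x)=y^\top x,\qquad f=h-Kh.$$
Then
$$\sigma^2(f)=y^\top(I-A^2)y=y^\top Ab=c\sum_{j=1}^d\tanh^2s_j=:R_d.$$
As $d\to\infty$, $R_d\to(L-\tanh L)/\pi$. Fix $d$ with $R_d>(L-1)/\pi$. It suffices to find ensembles for which $\sigma^2_{\rm WE}(f)$ exceeds any given number below $R_d^2$.

**Step 2: the filter.** Let $C=\sum_{k\ge0}A^kbb^\top A^k$. By (5.7), $C_{ij}=c\operatorname{sech}(s_i-s_j)$. The row sums are less than $c(1+\pi d/L)=1$, so $I-C$ is positive definite. Put
$$\Sigma=I-ACA=(I-C)+bb^\top.$$
Then $q=b^\top\Sigma^{-1}b<1$, and we can define $a=\Sigma^{-1}b/\sqrt{1-q}$.

For $t\ge1$, give the chain a *score* $O_t=a^\top X_t+\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables. By the Kalman filter equations [1], the mean $m_t=\mathbb E[X_t\mid X_0,O_1,\dots,O_t]$ is a fixed linear function of $X_0,O_1,\dots,O_t$. It satisfies
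$$m_t=Am_{t-1}+b^{(t)}\zeta_t,\qquad b^{(t)}=\frac{\Sigma_ta}{\sqrt{1+a^\top\Sigma_ta}},\tag{5.8}$$
where $\zeta_t$ is standard normal. Here $\Sigma_t\le I$ is the covariance of $X_t$ given $X_0,O_1,\dots,O_{t-1}$, and
$$\Sigma_{t+1}=A\big(\Sigma_t-b^{(t)}b^{(t)\top}\big)A+I-A^2.$$
When $A$ has spectral radius below one and the observation noise is nondegenerate, this recursion converges to the same limit from every positive semidefinite start [1, Section 4.4]. Our choice of $a$ gives $\Sigma a/\sqrt{1+a^\top\Sigma a}=b$, so $\Sigma$ is a fixed point. Therefore $b^{(t)}\to b$.

**Step 3: the ensemble.** Use a main bin and a spare bin, with $N=M^n+1$. The main bin runs in cycles of length $n+1$. At time $0$, its single parent $X_0$ gets $M^n$ children.

At each time $t=1,\dots,n$, it has $M^{n-t+1}$ equally weighted parents and gets $M^{n-t}$ children. Give each parent a score as in Step 2, with its own noise. Divide the parents into $M$ equal groups of consecutive scores. List them so that the $k$th group occupies the positions congruent to $k$ modulo $M$. Systematic resampling then keeps exactly one group, chosen uniformly.

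At time $n+1$ one parent is left. It has law $\mu$ by unbiasedness, so all cycles have the same law.

**Step 4: the limit $M\to\infty$.** Realize a cycle using $M^n$ scored trajectories $(X^i,O^i)$ that are independent given $X_0$. Let $m_t^i$ be their filter means. Let $S_t$ be the set of indices kept at time $t$, and write $S_n=\{i_*\}$. Given all the trajectories and scores, $i_*$ is uniform. So $m_t^{i_*}$ satisfies (5.8).

The mean position of the main bin at time $t+1$ is $\bar X_{t+1}=|S_t|^{-1}\sum_{i\in S_t}X_{t+1}^i$. We claim that, for fixed $n$ and $0\le t\le n-1$,
$$\bar X_{t+1}-Am_t^{i_*}\to0\quad\text{in }L^2\text{ as }M\to\infty.\tag{5.9}$$

Condition on $X_0$ and on all scores and resampling variables up to time $t$. This determines $S_t$. The $X^i_{t+1}$ are then independent, with means $Am_t^i$ and covariance at most $I$. Since $|S_t|\ge M$,
$$\mathbb E\Big|\bar X_{t+1}-\frac1{|S_t|}\sum_{i\in S_t}Am_t^i\Big|^2\le\frac dM.$$
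Next, let $w_s$ be the range of the scores in the group kept at time $s$. By linearity of the filter, $|m_t^i-m_t^{i_*}|\le c'\sum_{s=1}^tw_s$ for all $i\in S_t$, with $c'$ independent of $M$. The ranges of the $M$ groups add up to at most $2\max_i|O_s^i|$, and each $O_s^i$ has law $\mathcal N(0,1+|a|^2)$. Hence
$$\mathbb Ew_s^2\le\frac4M\,\mathbb E\max_{i\le M^n}|O_s^i|^2=O\Big(\frac{\log M}M\Big).$$
This proves (5.9).

By (5.8) and (5.9), for $1\le t\le n-1$,
$$Q_t^*(h)=\mathbb E\big[(y^\top(\bar X_{t+1}-A\bar X_t))^2\big]\to(y^\top Ab^{(t)})^2.$$
So (4.1) and (4.2) give
$$\liminf_{M\to\infty}\sigma^2_{\rm WE}(f)\ge\frac{(1-\epsilon)^2}{n+1}\sum_{t=1}^{n-1}(y^\top Ab^{(t)})^2.$$
As $n\to\infty$ and $\epsilon\to0$, the right side tends to $(y^\top Ab)^2=R_d^2$, as required. ∎

### 5.7. Proof of the flux bound

*Proof of Proposition 3.4.* Let $p=\mu(B)$ and $T_B=\min\{t\ge0:X_t\in B\}$. The chain regenerates at each visit to $B$, so the cycle formula for $\mu$ gives
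$$\mathbb ES=1/p,\qquad\mathbb E_\mu T_B=\tfrac p2\,\mathbb E[S(S-1)].$$
The function $h(x)=-p\,\mathbb E_xT_B$ is bounded, by uniform ergodicity. It is nonpositive, vanishes on $B$, and solves $h-Kh=\mathbf 1_B-p$. Therefore
$$\eta_t(h)^2-\eta_t(Kh)^2=2\eta_t(h)(\eta_t(B)-p)-(\eta_t(B)-p)^2\le-2p\,\eta_t(h).$$
Taking expectations and averaging over $t$, Lemma 5.1 gives
$$\sigma^2_{\rm WE}(\mathbf 1_B)\le-2p\,\mu(h)=p^3\,\mathbb E[S(S-1)]\le p^3\,\mathbb E[S^2].$$
The same identity with $\eta_t=\delta_{X_t}$ gives
$$\sigma^2(\mathbf 1_B)=-2p\,\mu(h)-p(1-p)=p^3\operatorname{Var}S.$$
The result follows by comparing the last two displays. ∎
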